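# The Cost of Unknown User Clusters in Online Rate Scheduling for Cellular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station that serves two users per slot must learn from ACK/NACK feedback which rates each pair supports in each channel state. For $n$ users in $L$ hidden clusters, Tariq et al. obtained regret $\tilde O(L^{2/3}T^{2/3})$ over $T$ slots, using separation assumptions and an initialization that visits every pair. We determine how the regret depends jointly on $n$, $L$ and $T$. For stationary schedulers, with the other model parameters fixed, the minimax regret is**

$$\tilde\Theta\Big(L\sqrt T+\min\big\{\sqrt{nT},\,(nL)^{2/3}T^{1/3}\big\}\Big).$$

**The upper bound needs no separation and tolerates any noise level below $1/2$. The lower bound holds under all the assumptions of the earlier work. With $m$ users per slot, the exponent $2/3$ becomes $m/(2m-1)$. If the scheduler may react to past transmissions, the user term is $\tilde\Theta(\sqrt{nT})$ instead.**

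***Index Terms*—User clustering, Online learning, Minimax regret, Hypergraph containers, Scheduling**

## I. Introduction

Multi-user transmission relies on a map from the scheduled users and their channel states to a transmission rate. Learning this map separately for each pair of users is slow in a large cell. If the users fall into a few clusters, one map per pair of clusters suffices, but the cluster memberships must then be learned as well.

Tariq et al. [1] formalized this problem. With at most $K$ channel-state classes per pair, $D$ rate directions and classifiers of VC dimension $V$, their main theorem gives, with high probability,

$$R(T)=O\Big(L^{2/3}T^{2/3}\log(1/\delta)\big(D\log T+K+\sqrt V\big)\Big).\tag{1}$$

The number of users does not appear in (1), although the algorithm spends at least $\binom n2$ slots on initialization. Counting the $L^n$ possible clusterings suggests that the users should cost $\sqrt{nT}$. We show that their true cost can be polynomially smaller than both $n^2$ and $\sqrt{nT}$.

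Our contributions are as follows.

**Rate scheduling algorithm:** For every stationary scheduler, including channel-aware ones, we obtain regret

$$\tilde O\Big(L\sqrt{(V+KD)T}+\min\big\{\sqrt{nT},(nL)^{2/3}T^{1/3}\big\}\Big).\tag{2}$$

We drop the class-probability assumption and both separability assumptions of [1]. We add one regularity condition at the boundary of the capacity region, and show that without a condition of this kind no policy has sublinear regret. The result extends to $m$ users per slot. Its exponents in $n$ and $T$ are unchanged when $L$ is unknown.

**Lower bounds:** The bound (2) is optimal up to logarithms, simultaneously in $n,L,V$ and $T$, whenever $KD=O(V)$. For schedulers that react to past transmissions, we prove that a user term of order $\sqrt{nT}$ is necessary and sufficient.

### A. Related Work

The closest work is [1], which extends the channel-state clustering model of [2]. Bandits with clustered contexts and general rewards are studied in [3]. For $S$ contexts, $r$ clusters and $k$ arms, Lu and Zhang [4] attain the optimal regret $\tilde O(\sqrt{r(S+k)T})$ without separation. In that model the number of contexts multiplies $T$ under the square root. Pair matching [5] also involves clustered pairs, but there the learner chooses the pair.

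With only two rates, our feedback is that of apple tasting [6]–[8]. The finite-class bounds for that problem have order $\sqrt{T\log|\mathcal H|}$, up to logarithms, which again gives $\sqrt{nT}$. The papers [6], [7] also bound the noise-free rate through a tradeoff between the two kinds of mistakes. We know of no evaluation of that tradeoff for clustered tuples.

Several of our tools come from earlier work. Lemma 4 is a container lemma in the sense of [9], [10], and its proof adapts the hard-core argument of Campos and Samotij [11, Theorems B and E]. Testing on a sample of vertices goes back to [12], and containers were applied to such tests in [13]. Our user weights are those of priority and precision sampling [14], [15]. The median rule combines multiplicative weights for noisy search [16] with the perturbed median of [17]. Covering a VC class from past inputs follows [18]. The new step is an alternation between containers and user sampling, in which the region that may hold errors shrinks while the sampling density doubles.

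**Notation:** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $m$. The symbol $\tilde O$ also hides logarithms and the constants $C,\kappa,\zeta$ defined below.

## II. System Model and Definitions

We use the model of [1], with $m\ge2$ users per slot. The case $m=2$ is the one treated there.

### A. Channel states, scheduling, rate allocations

In slot $s$ the system observes a channel state $\mathbf q(s)\in\mathcal Q^n$, drawn independently of the past from a fixed unknown law. A scheduler then picks a tuple $A=(A_1<\dots<A_m)$ of users and a direction $\mathbf d$. Directions come from a set $\mathcal D$ of $D$ nonnegative vectors of unit $\ell_1$-norm. We call $x=(\mathbf q,A,\mathbf d)$ the *context*, and write $\mathbf q_A\in\mathcal Q^m$ for the states of the scheduled users.

The scheduler is *stationary* if it draws $(A,\mathbf d)$ from a fixed, unknown conditional law given $\mathbf q(s)$. The contexts are then i.i.d., with a law that we denote by $\mu$. An *arbitrary* scheduler may also use the whole past.

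Given the context, the policy chooses a rate vector $\mathbf r\in\mathbb R^m_+$ with $\|\mathbf r\|_2\le C$. It then observes $Y\in\{0,1\}$, where $Y=1$ denotes success.

### B. User clusters, partitions, capacity regions

User $i$ has an unknown cluster $z(i)\in[L]$, where $L\le n$. Each cluster tuple $c\in[L]^m$ has an unknown partition of $\mathcal Q^m$ into at most $K$ classes. Each class has an unknown capacity region, which is a nonempty, downward-closed convex polytope of admissible rate vectors. We write $\mathcal C(x)$ for the region of the class that contains $\mathbf q_A$ when $c=(z(A_1),\dots,z(A_m))$.

### C. Classifiers and noise model

The policy has a class $\hat\Pi$ of binary classifiers on $\mathcal Q^m$, subject to the usual measurability conditions.

**Assumption 1** (Realizability). *The VC dimension of $\hat\Pi$ is at most $V$, where $V\ge1$. For each cluster tuple, the indicator of every union of its classes lies in $\hat\Pi$.*

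**Assumption 2** (Noise rate). *Given $x$ and $\mathbf r$, the feedback is independent of the past and has a fixed law, with $\mathbb P(Y\ne\mathbb 1\{\mathbf r\in\mathcal C(x)\})\le\rho<1/2$. We set $\zeta=1-2\rho$.*

### D. Reward function and regret

The rate vector $\lambda\mathbf d$ has expected reward $\psi_x(\lambda)=\lambda\,\mathbb P(Y=1\mid x,\lambda\mathbf d)$. A vector that is not aligned with $\mathbf d$ has reward zero. Let $\lambda^*(x)=\max\{\lambda:\lambda\mathbf d\in\mathcal C(x)\}$.

**Assumption 3** (Boundary). *The function $\psi_x$ is maximized at $\lambda^*=\lambda^*(x)$. Moreover, $\psi_x(\lambda^*)-\psi_x(\lambda)\le\kappa(\lambda^*-\lambda)$ for $0\le\lambda\le\lambda^*$.*

The regret $R(T)$ is the sum, over the first $T$ slots, of $\psi_x(\lambda^*(x))$ minus the expected reward of the chosen rate vector.

The inequality in Assumption 3 holds with $\kappa=1$ whenever the success probability does not increase with the rate. It is not stated in [1], but some such condition is necessary. To see this, take $\mathbf d=(1,0)$ and the single region $\{\|\mathbf r\|_1\le\lambda^*\}$, with $\lambda^*$ uniform on $[C/2,C]$. Let the noise be $0$ when $\|\mathbf r\|_1=\lambda^*$ and $1/10$ otherwise. Once its random seed and the contexts are fixed, a policy can reach only finitely many rates in $T$ slots. It therefore misses $\lambda^*$ almost surely and loses at least $C/20$ per slot.

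The analysis in [1] additionally requires $\rho<1/8$, equal channel laws within a cluster, equal noise within a class, and three quantitative conditions:

- (S1) Every class has probability bounded below.
- (S2) The regions of different classes of a pair are separated in volume.
- (S3) For $b\ne c$, the cluster pairs $(a,b)$ and $(a,c)$ differ in their number of classes, or in their partitions, or by a volume gap between corresponding regions.

Our upper bounds use none of these.

## III. Joint user-channel clustering and rate scheduling algorithm

### A. Algorithm overview

*Level* $u\in\{0,\dots,T\}$ denotes the rate vector $(u/T)\,C\mathbf d/\|\mathbf d\|_2$. Let $g(x)$ be the highest level in $\mathcal C(x)$. The algorithm keeps a *rate map* $f$ from contexts to levels, initially zero, and normally transmits at level $f(x)$.

To *probe at $y$* is to transmit at level $u=y$ or $u=\min\{y+1,T\}$, according to a fair coin. For a probe with feedback $Y$, the advantage of a level $y_1$ over a level $y_2$ is

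$$X(y_1,y_2)=\mathbb 1\big\{Y=\mathbb 1\{u\le y_1\}\big\}-\mathbb 1\big\{Y=\mathbb 1\{u\le y_2\}\big\}.$$

Probes are costly even when $f$ is right, so the algorithm first finds a small region that holds most errors of $f$. It concentrates its probes on a fraction of roughly $\sigma$ of the users, so that an error can be certified by guessing few cluster labels. This evidence selects a smaller region from a short list of candidates. Inside that region the algorithm can afford to double $\sigma$. When the region is small enough, it probes all of it and repairs $f$.

Given a confidence parameter $\delta\in(0,1)$, define

$$\alpha=\frac m{2m-1},\qquad \Gamma=L^m(V+KD),\qquad \ell=\big\lceil\log_2(16n^2KT/\delta)\big\rceil,$$

$$H=8m\Gamma\ell^2,\qquad \Lambda=\frac{2^{15}4^m m^2\ell^4}{\zeta^2},\qquad \epsilon(t)=\max\Big\{\Big(\frac{\Lambda\Gamma}t\Big)^{1/2},\Big(\frac{\Lambda nL}t\Big)^{\alpha}\Big\}.$$

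After one idle slot, the algorithm runs epochs $t=1,2,4,\dots$. Epoch $t$ consists of one or more *blocks* of $t$ slots, so at least $t$ slots precede it.

### B. Hypotheses and the median rule

*1) Models:* At the start of epoch $t$, choose one classifier for each pattern that $\hat\Pi$ produces on the points $\mathbf q_A(s)$, over all $s\le t$ and all tuples $A$. Let $b=\lceil\log_2K\rceil$. A *model* $\phi$ assigns to each cluster tuple $b$ of these classifiers and a table $\{0,1\}^b\times\mathcal D\to\{0,\dots,T\}$. Let $\Phi$ be the set of models.

*2) Labelings:* A *labeling* is a set $J\subseteq[n]\times[L]$ with at most one element per user. If $J$ labels every scheduled user, $g_{\phi,J}(x)$ is the level given by the classifiers and table of the resulting cluster tuple. Otherwise $g_{\phi,J}(x)=f(x)$. Put

$$\mathrm{Dis}(\phi,J)=\{x:g_{\phi,J}(x)\ne f(x)\}.$$

Let $\mathcal H$ be the set of maps $g_{\phi,J}$ in which $J$ labels all $n$ users.

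*3) Median rule:* This rule takes a probability $\gamma$ and a finite set of experts, each of which proposes a level in every slot. All weights start at $1$. The rule acts in *eligible* slots, where eligibility is decided before the rule tosses its coins. In such a slot it computes a weighted median $y$ of the proposals.

- With probability $1-\gamma$, it transmits at level $y$.
- With probability $\gamma$, it probes at $y$. It then multiplies by $e^{-\zeta}$ the weight of each expert whose proposal $y'$ has $\mathbb 1\{u\le y'\}\ne Y$.

In *direct mode*, epoch $t$ is one block of the median rule, with experts $\mathcal H$, all slots eligible, and $\gamma=\min\{1,\sqrt{(\Gamma+n)/t}\}$.

### C. Localizing the errors

In *localizing mode*, put $\epsilon=\epsilon(t)$. A block sends at most $Q=48\ell^m\epsilon t$ probes. If it calls for more, it *overflows*, and the extra probes are not sent. Every slot without a probe uses level $f(x)$.

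*1) Calibration:* Observe one block without probing. For each model $\phi$, let $\mathcal J_\phi$ be the family of labelings $J$ such that at most $6\epsilon t$ of the observed contexts lie in $\mathrm{Dis}(\phi,J)$.

*2) Containers:* For $p\le1/2$, let $\mathbf J$ contain each element of $[n]\times[L]$ independently with probability $p$, and set

$$Z_\phi(F)=\mathbb P(F\cup\mathbf J\in\mathcal J_\phi).$$

For each model $\phi$ and labeling $F$ with $|F|\le2mpnL$ and $Z_\phi(F)>0$, define the *$p$-container*

$$W(\phi,F)=\bigcup\Big\{\mathrm{Dis}(\phi,G):\ G\text{ is a labeling of size }m,\ \ Z_\phi(F\cup G)\ge\tfrac12Z_\phi(F)\Big\}.$$

*3) Test blocks:* A test block takes a region $W$ and a density $\sigma$. It draws fresh independent uniform variables $\xi_{j,i}\in(0,1]$, for $j\in[m]$ and $i\in[n]$, and sets

$$w(A)=\prod_{j=1}^m\min\{1,\sigma/\xi_{j,A_j}\}.\tag{3}$$

Whenever $x\in W$, it probes at $f(x)$ with probability $w(A)$.

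Let $B=8m\ell^2(\Gamma+\sigma nL)$ and $N=\lceil10B\rceil$. A *witness* is a model and labeling $(\phi,J)$ with $|J|\le4mN$. The block *rejects* a $2\sigma$-container $W'$ if some witness satisfies

$$\sum_{\text{probes with }x\notin W'}X\big(g_{\phi,J}(x),f(x)\big)>50m\ell B/\zeta.\tag{4}$$

**Algorithm 1** Epoch $t$ in localizing mode

1. If $\epsilon\ge1$, run one block without probes and end the epoch.
2. Build $\Phi$ and run the calibration block.
3. Let $W$ be the set of all contexts. Let $\sigma$ be the power of two in $(\epsilon^{1/m}/2,\epsilon^{1/m}]$.
4. While $\sigma\le1/4$, perform the following *stage*:
   - Run $\ell$ test blocks for $(W,\sigma)$.
   - Take the first of them that did not overflow, and a $2\sigma$-container $W'$ that it did not reject. If both exist, replace $W$ by $W\cap W'$.
   - Double $\sigma$.
5. Run one block of the median rule with experts $\mathcal H$ and $\gamma=1$. A slot is eligible if $x\in W$.
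6. For $x\in W$, replace $f(x)$ by the most frequent value among the $t$ medians that the successive weight vectors of step 5 assign to $x$.

### D. Theoretical Result

**Theorem 1.** *Let Assumptions 1–3 hold. Each of the following holds with probability at least $1-\delta$.*

*(a) For a stationary scheduler, the localizing mode satisfies*

$$R(T)\lesssim C\kappa+\frac{C\ell^{m+5}}{\zeta^2}\Big(\sqrt{L^m(V+KD)T}+(nL)^{\alpha}T^{1-\alpha}\Big).$$

*(b) For an arbitrary scheduler, the direct mode satisfies*

$$R(T)\lesssim C\kappa+\frac{C\ell^2}{\zeta^2}\sqrt{\big(L^m(V+KD)+n\big)T}.$$

*Proof.* See Appendix A. □

For $m=2$, choosing the better mode in advance gives (2). When $T\ge n^2$, the scale at which the initialization of [1] can first finish, (2) is smaller than (1) by a factor of at least $(T/n^2)^{1/6}$, up to logarithms. At $T=n^3$, with the other parameters fixed, (2) is $\tilde O(n^{5/3})$, whereas $T^{2/3}$, $\sqrt{nT}$ and the number of pairs all have order $n^2$. For $T\ge n^4/L^2$, the user term is at most $L\sqrt T$.

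Theorem 1 uses an upper bound $L$ on the number of clusters, whereas [1] discovers this number through separation. This input can be removed at a cost in $L$ alone.

**Corollary 1.** *Under Assumptions 1–3 and a stationary scheduler, a policy that is not given $L$ attains, with probability at least $1-\delta$,*

$$R(T)=\tilde O\Big(L^m\big(\sqrt{(V+KD)T}+n^\alpha T^{1-\alpha}\big)\Big).$$

*Proof.* See Appendix A. □

## IV. Lower bounds

**Theorem 2.** *Let $L\ge3$, $V\ge4$, $n\ge2mL$ and $T\ge\max\{n,L^mV\}$. For every policy there are environments and classifier classes, satisfying Assumptions 1–3 with $K=2$ and $\kappa=1$, for which the following hold.*

*(a) With a stationary scheduler and no noise,*

$$\mathbb E R(T)\gtrsim C\Big(\sqrt{L^mVT}+\min\big\{\sqrt{nT},(nL)^\alpha T^{1-\alpha}\big\}\Big).$$

*For $m=2$, this environment satisfies all the assumptions of [1]. The margins in (S1) and (S2) are absolute constants, and the margin in (S3) has order $1/L$.*

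*(b) With a scheduler that reacts to past rates, and with $\rho=1/10$, we have $\mathbb ER(T)\gtrsim C\sqrt{nT}$.*

*Proof.* See Appendix B. □

Taking $\delta=1/T$ in Theorem 1 bounds the expected regret. When $KD=O(V)$, the two theorems therefore determine the minimax regret up to logarithms for both kinds of scheduler. Under Assumption 1 a set with one point from each class is shattered, so we may always take $K\le V$. The remaining gap is thus at most a factor of order $\sqrt D$, and it affects only the term that does not involve $n$.

## V. Conclusion

Under stationary pair scheduling, unknown cluster memberships cost $\min\{\sqrt{nT},(nL)^{2/3}T^{1/3}\}$ in the worst case, up to logarithms. Separation assumptions are not needed to attain this cost, and they do not reduce it. A scheduler that reacts to past transmissions can raise it to $\sqrt{nT}$. The guarantees are statistical, since the algorithm enumerates exponentially many hypotheses. An efficient implementation and the exact dependence on $D$ remain open.

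## Appendix A: Proofs of the upper bounds

We use three standard facts.

- **(F1)** Let $S$ be a sum of independent $[0,1]$-valued variables. If $\mathbb ES\le a$, then $\mathbb P(S\ge2a)\le e^{-a/3}$. If $\mathbb ES\ge a$, then $\mathbb P(S\le a/2)\le e^{-a/8}$.
- **(F2)** A class of VC dimension at most $V$ has at most $(k+1)^V$ patterns on $k$ points. Suppose a class of sets has at most $P$ patterns on any $2t$ points, and $t\eta\ge8$. Then the probability that some member of measure above $\eta$ misses $t$ i.i.d. samples is at most $2P\,2^{-\eta t/2}$ [19].
- **(F3)** Adapted indicators $I_1,\dots,I_T$ with conditional means $p_s$ satisfy $\sum I_s\le2\sum p_s+\ell$ with probability at least $1-e^{-\ell}$. This follows because $\exp\sum(I_s-2p_s)$ is a supermartingale.

### A. Probes, models and the median rule

A level $u$ *separates* $y$ and $y'$ if $\mathbb 1\{u\le y\}\ne\mathbb 1\{u\le y'\}$.

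**Lemma 1.** *Given $x$ and $u$, we have $\mathbb Ee^{\zeta X(y,g(x))}\le1-\zeta^2/3$ if $u$ separates $y$ and $g(x)$. Otherwise $X(y,g(x))=0$. If $y\ne g(x)$, then with probability at least $1/2$ a probe at $y$ separates $g(x)$ from $y$ and from every level on the far side of $y$.*

*Proof.* Under separation, $X\in\{-1,1\}$ has mean at most $-\zeta$. Hoeffding's lemma gives $\mathbb Ee^{\zeta X}\le e^{-\zeta^2/2}\le1-\zeta^2/3$. For the last claim, use $u=y$ if $g(x)<y$, and $u=y+1$ if $g(x)>y$. □

We also use the trivial bound $e^{\pm\zeta X}\le3$. Let $J^\circ=\{(i,z(i)):i\in[n]\}$ be the true labeling.

**Lemma 2.** *In epoch $t\le T$, we have $\ln|\Phi|\le H$. With probability at least $1-2^{-\ell}$, there is a model $\phi^\circ$ such that $g^\circ=g_{\phi^\circ,J^\circ}$ has the following property. In every slot of the epoch, under any scheduler, the conditional probability of $g^\circ(x)\ne g(x)$ given the past is at most $H/t$.*

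*Proof.* Since $2tn^m+1\le2^{m\ell}$, at most $2^{mV\ell}$ classifiers are chosen. Each table has at most $2KD$ entries. Hence $\ln|\Phi|\le L^m(bmV\ell+2KD\ell)\le H$.

Number the classes of each cluster tuple with $b$ bits. By Assumption 1, each bit is a classifier $\pi^*\in\hat\Pi$. Apply (F2), with $\eta=8mV\ell/t$, to the sets

$$\{\mathbf q:\pi(\mathbf q_A)\ne\pi^*(\mathbf q_A)\text{ for some }A\},\qquad\pi\in\hat\Pi.$$

They have at most $2^{mV\ell}$ patterns on $2t$ points. The set that belongs to the chosen representative of $\pi^*$ misses the sample. It therefore has measure at most $\eta$, except with probability $2^{1-3mV\ell}$.

There are $bL^m\le2^{m\ell-1}$ bits, so the total failure probability is at most $2^{-\ell}$. Let $\phi^\circ$ use these representatives and the true tables. Its error probability is at most $bL^m\eta\le H/t$. □

Call a context *clean* if $g^\circ(x)=g(x)$.

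**Lemma 3.** *Run the median rule for a fixed number of slots with expert set $\mathcal E$, and fix a reference expert. Given the past, let $a_s$ be the probability that its proposal in slot $s$ differs from $g(x)$. Let $r_s$ be the probability that the slot is eligible and the median differs from $g(x)$. With probability at least $1-e^{-\ell}$,*

$$\sum_sr_s\le\frac{12(\ln|\mathcal E|+\ell)}{\gamma\zeta^2}+\frac{25}{\zeta^2}\sum_sa_s.$$

*Proof.* Let $\Psi_s\ge1$ be the total weight divided by the reference weight, so that $\Psi_1=|\mathcal E|$. A probe multiplies each expert's relative weight by $e^{\zeta X}$, where $X$ is its advantage over the reference.

If the reference is wrong, this factor is at most $3$. If the reference is right, its mean is at most $1$. If the reference is right and the median is wrong, the probe separates at least half the weight from $g(x)$ with probability at least $1/2$. Lemma 1 gives

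$$\mathbb E[\Psi_{s+1}\mid\text{past}]\le\Psi_s\big(1+2\gamma a_s-\gamma\zeta^2(r_s-a_s)/12\big).$$

Thus $\Psi_{s+1}\exp\sum_{j\le s}\big(\gamma\zeta^2(r_j-a_j)/12-2\gamma a_j\big)$ is a supermartingale. Markov's inequality and $\Psi\ge1$ finish the proof. □

For one block with experts $\mathcal H$ and reference $g^\circ$, we have $\ln|\mathcal H|\le H+n\ell$ and $\sum a_s\le H$. Hence

$$\sum_sr_s\le\frac{49(H+n\ell)}{\gamma\zeta^2}.\tag{5}$$

### B. Containers and user sampling

For Lemmas 4–7, the scheduler is stationary.

**Lemma 4.** *Suppose that $J^\circ\in\mathcal J_{\phi^\circ}$, and that $\mu(\mathrm{Dis}(\phi,J))\le12\epsilon$ for all $\phi$ and all $J\in\mathcal J_\phi$. Then every $p$-container has measure at most $24\epsilon/p^m$, and some $p$-container includes $\{g^\circ\ne f\}$.*

*Proof.* Let $x\in W(\phi,F)$, and let $G$ be a labeling that puts $x$ in this union. Then

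$$\mathbb P\big(G\subseteq\mathbf J\mid F\cup\mathbf J\in\mathcal J_\phi\big)=p^m\,\frac{Z_\phi(F\cup G)}{Z_\phi(F)}\ge\frac{p^m}2.$$

On this event, $x\in\mathrm{Dis}(\phi,F\cup\mathbf J)$. Integrating over $x$ gives

$$\frac{p^m}2\,\mu(W(\phi,F))\le\mathbb E\big[\mu(\mathrm{Dis}(\phi,F\cup\mathbf J))\mid F\cup\mathbf J\in\mathcal J_\phi\big]\le12\epsilon.$$

For the second claim, write $Z=Z_{\phi^\circ}$. Every subset $F$ of $J^\circ$ lies in $\mathcal J_{\phi^\circ}$, so

$$Z(F)\ge\mathbb P(\mathbf J=\emptyset)=(1-p)^{nL}\ge2^{-2pnL}.$$

Start from $F=\emptyset$. While some $G\subseteq J^\circ$ of size $m$ has $Z(F\cup G)<Z(F)/2$, add it to $F$. This stops within $2pnL$ steps, so $|F|\le2mpnL$. At the end, every $G\subseteq J^\circ$ of size $m$ contributes to $W(\phi^\circ,F)$. The sets $\mathrm{Dis}(\phi^\circ,G)$ for these $G$ cover $\{g^\circ\ne f\}$. □

**Lemma 5.** *Let $\nu$ be a finite measure on user tuples, let $N\ge\sigma n$, and let $w$ be as in (3). With probability at least $1-2me^{-N/8}$, there is a set $U$ of at most $4mN$ users such that*

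$$\sum_{A\subseteq U}w(A)\nu(A)\ge(\sigma/2)^m\sum_A\nu(A).$$

*Proof.* First consider one position, with uniform variables $\xi_i$ and masses $a_i\ge0$ of total $a>0$. Put

$$p_i=\min\big\{1,\max\{\sigma,Na_i/a\}\big\},\qquad U'=\{i:\xi_i\le p_i\}.$$

Since $\sum p_i\le2N$, (F1) gives $|U'|\le4N$ except with probability $e^{-2N/3}$.

The sum $\sum_{i\in U'}a_i/p_i$ has mean $a$. Its terms with $p_i<1$ are at most $a/N$. Its other terms are deterministic and can be split into pieces of at most that size. By (F1), the sum is at least $a/2$ except with probability $e^{-N/8}$. For $i\in U'$ we have $\min\{1,\sigma/\xi_i\}\ge\sigma/p_i$. Therefore

$$\sum_{i\in U'}a_i\min\{1,\sigma/\xi_i\}\ge\sigma a/2.$$

Apply this to positions $j=1,\dots,m$ in turn, obtaining sets $U_j$. At position $j$, take

$$a_i=\sum_{A:A_j=i}\nu(A)\prod_{k<j}\mathbb 1\{A_k\in U_k\}\min\{1,\sigma/\xi_{k,A_k}\}.$$

These masses are independent of the variables $\xi_{j,\cdot}$. Each step retains a fraction $\sigma/2$ of the mass, so $U=\bigcup_jU_j$ works. □

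### C. One epoch

Suppose $\epsilon=\epsilon(t)<1$. By definition, $\epsilon^2t\ge\Lambda\Gamma$ and $\epsilon^{2-1/m}t\ge\Lambda nL$. In particular,

$$\epsilon t\ge\Lambda\max\{\Gamma,nL\}\ge200(H+n\ell)/\zeta^2.\tag{6}$$

Every density used in the epoch has $\sigma\ge\epsilon^{1/m}/2$. So $\epsilon t\sigma^m$ is at least $2^{-m}\Lambda\Gamma$ and at least $2^{-m}\Lambda\sigma nL$. Averaging the two bounds gives

$$\epsilon t\sigma^m\ge2^{11}2^mm\ell^2B/\zeta^2.\tag{7}$$

Also $\sigma\ge1/(2T)$. Hence an epoch has at most $\ell-3$ stages and at most $\ell^2$ blocks.

**Lemma 6.** *Assume the conclusions of Lemmas 2 and 4, and run a test block for $(W,\sigma)$ without the probe limit. With probability at least $1-3e^{-\ell}$, some container is not rejected, and every container $W'$ that is not rejected satisfies*

$$\mu\big\{x\in W\setminus W':x\text{ is clean and }f(x)\ne g(x)\big\}\le\epsilon/(4\ell).\tag{8}$$

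*Proof.* There are at most $e^{H+4m\sigma nL\ell}\le e^B$ containers and at most $e^{H+44m\ell B}$ witnesses. Given the variables $\xi$, the slots are independent. Write $S$ for the sum in (4).

*A container survives.* Take $W'\supseteq\{g^\circ\ne f\}$. On clean contexts outside $W'$ we have $f=g$. By Lemma 1, every witness has $\mathbb Ee^{\zeta S}\le(1+2H/t)^t\le e^{2H}$. The probability of rejecting $W'$ is therefore at most

$$\exp(3H+44m\ell B-50m\ell B)\le e^{-\ell}.$$

*Containers that violate (8) are rejected.* For each such container, apply Lemma 5 with $\nu(A)$ equal to the mass of the set in (8) on tuple $A$. All these applications succeed except with probability $2me^{B-N/8}\le e^{-\ell}$.

Condition on such a value of $\xi$. For a violating container, take the witness formed by $\phi^\circ$ and the true labels of its set $U$. On a clean context, this witness equals $g(x)$ if $A\subseteq U$, and equals $f(x)$ otherwise. By Lemma 1 and the antisymmetry of $X$, each slot contributes to $\mathbb Ee^{-\zeta S}$ a factor of at most

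$$1+\frac{2H}t-\frac{\zeta^2}{6}\Big(\frac\sigma2\Big)^m\frac{\epsilon}{4\ell}.$$

By (7), $\mathbb Ee^{-\zeta S}\le\exp(2H-85m\ell B)$. The probability that any violating container survives is thus at most

$$\exp(B+50m\ell B+2H-85m\ell B)\le e^{-\ell}.\qquad\square$$

**Lemma 7.** *If epoch $t$ starts with $\mu(f\ne g)\le2\epsilon$, it ends with $\mu(f\ne g)\le\epsilon$, outside at most four failure events per block. Each event has probability at most $2^{-\ell}$.*

*Proof.* Assume $\epsilon<1$, since otherwise there is nothing to prove. Work on the event of Lemma 2.

*Calibration.* By (6), $\mu(g^\circ\ne f)\le3\epsilon$. By (F1), $J^\circ\in\mathcal J_{\phi^\circ}$ except with probability $e^{-\epsilon t}$. A set of measure above $12\epsilon$ passes calibration with probability at most $e^{-3\epsilon t/2}$, and there are at most $e^{H+n\ell}$ pairs $(\phi,J)$. By (6), each hypothesis of Lemma 4 fails with probability at most $e^{-\ell}$.

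*Stages.* We maintain $\mu(W)\le24\epsilon/\sigma^m$, which holds initially. Since

$$\mathbb Ew(A)=\big(\sigma(1+\ln(1/\sigma))\big)^m\le(\sigma\ell)^m,$$

a test block calls for at most $Q/2$ probes on average. It overflows with conditional probability at most $1/2$. So all $\ell$ blocks of a stage overflow with probability at most $2^{-\ell}$.

Couple each block with its version without the probe limit. The two agree unless the block overflows. Outside the failure events of Lemma 6, the stage therefore selects a container that satisfies (8). Lemma 4 then gives the invariant for $2\sigma$.

*Repair.* The stages end with $\sigma=1/2$, so $\mu(W)\le24\cdot2^m\epsilon$. By (F1), step 5 overflows with probability at most $e^{-Q/6}\le e^{-\ell}$. If the most frequent median at $x$ is wrong, at least half the medians at $x$ are wrong. By (5) and (6), the new map has error at most $2\sum_s r_s/t\le\epsilon/2$ on $W$.

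Outside $W$, the clean errors have mass at most $\epsilon/4$, by summing (8) over the stages. The contexts that are not clean have mass at most $H/t\le\epsilon/4$. □

### D. Proof of Theorem 1

Call a slot *bad* if its transmitted level differs from $g(x)$. A bad slot costs at most $\sqrt mC$. By Assumption 3, any other slot costs at most $\kappa\sqrt mC/T$. It remains to count bad slots.

At most $T$ blocks begin by time $T$, and we extend the last one to its full length for the analysis. Including one use of (F3), the failure events have total probability at most $(4T+1)2^{-\ell}\le\delta/2$.

(a) We have $\epsilon(1)\ge1$ and $\epsilon(t)\le2\epsilon(2t)$. By Lemma 7 and induction, the map used in epoch $t$ has error at most $2\epsilon(t)$.

The quantity $t\epsilon(t)$ grows by a factor of at least $2^{1/3}$ per epoch. The probe limit therefore gives, deterministically,

$$\#\{\text{probes in the first }T'\text{ slots}\}\lesssim\ell^{m+2}\,T'\epsilon(T')\qquad(1\le T'\le T).\tag{9}$$

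By (F3), the number of slots with $f(x)\ne g(x)$ is $\lesssim\ell^2T\epsilon(T)$. Apart from the idle slot, every bad slot is of one of these two kinds. Finally, $\alpha\le2/3$ gives

$$T\epsilon(T)\lesssim\ell^3\zeta^{-2}\big(\sqrt{\Gamma T}+(nL)^\alpha T^{1-\alpha}\big).$$

(b) In epoch $t$, the conditional probabilities of bad slots sum to at most $\min\{t,\gamma t+\sum_s r_s\}$. By (5), this is $\lesssim\ell^2\zeta^{-2}\sqrt{(\Gamma+n)t}$. Sum over the epochs and apply (F3). □

### E. Proof of Corollary 1

Let $R_1=\sqrt{(V+KD)T}+n^\alpha T^{1-\alpha}$. For $j=0,\dots,\lceil\log_2n\rceil$, run a copy of the localizing mode with cluster bound $\min\{2^j,n\}$. Copy $j$ sees only the slots whose indices are odd multiples of $2^{mj}$, and its probes are sent.

All remaining slots are eligible for one run of the median rule, with $\gamma=T^{-1/2}$ and with the copies' current maps as experts. A copy uses feedback only from its own probes, so it evolves as analyzed above.

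Copy $j$ sees at most $2^{-mj}T$ slots. By (9), it sends $\tilde O(R_1)$ probes, whether or not its cluster bound is valid.

Take $j=\lceil\log_2L\rceil$ as the reference expert. Before slot $s$, this copy has seen at least $2^{-mj-1}s-1$ slots. Its current block length therefore satisfies $t\ge s/(4\ell^2(2L)^m)$. By Lemma 7, its error $a_s$ is at most twice its own value of $\epsilon(t)$. Since $\alpha(m+1)\le m$, summation gives $\sum_{s\le T}a_s=\tilde O(L^mR_1)$.

Lemma 3 and (F3) now bound the number of remaining bad slots by $\tilde O(L^mR_1)$. The total failure probability is at most $\delta/2+2e^{-\ell}\le\delta$. □

## Appendix B: Proof of Theorem 2

Rescale so that $C=4$, and let $\Delta(\lambda)=\{\mathbf r\ge0:\|\mathbf r\|_1\le\lambda\}$. A context is *low* if its region is $\Delta(1)$, and *high* if its region contains $\Delta(2)$. A transmission is *bold* if $\|\mathbf r\|_1>1$. Without noise, a bold transmission at a low context costs $1$, and a non-bold transmission at a high context costs at least $1$.

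We draw the environment at random and bound the average regret. Some fixed environment then has at least this regret.

### A. A search lemma

**Lemma 8.** *Let $SM$ known sites be split into $S$ groups of size $M\ge4$. Each group has one high site, chosen uniformly and independently, and its other sites are low. In each slot, with probability $1/2$, the context presents a uniformly random site. Suppose that there is no noise, and that the high site of a group affects the observations only through bold transmissions at that site. Then $\mathbb ER(T)\ge\min\{SM,T/M\}/16$.*

*Proof.* A site is *tested* once it receives a bold transmission. We then tell the policy whether it is high. A group is *open* while fewer than $M/2$ of its sites are tested and its high site is untested. A slot is *fresh* if it presents an untested site of an open group.

Given the policy's information, the site of a fresh slot is high with probability between $1/M$ and $2/M$. A bold transmission there has expected cost at least $1/2$, and every transmission has expected cost at least $1/M$.

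Let $P$ be the expected number of bold transmissions in fresh slots. If $P\ge SM/8$, the regret is at least $SM/16$.

Otherwise, in expectation, at most $2P/M$ groups close because their high site is found, and at most $2P/M$ close because half their sites are tested. The sum is below $S/2$. Every slot is then fresh with probability at least $1/8$, so the regret is at least $T/(8M)$. □

### B. Stationary schedulers

Number the clusters $0,\dots,L-1$. Reserve $m$ users of known membership in each cluster, indexed in increasing cluster order. At least $n/2$ users remain. They belong to cluster $0$ unless stated otherwise.

A user's channel state consists of a symbol and a flag. The flag is an independent fair bit common to all users. In flagged slots the scheduler serves a fixed reserved tuple, so these slots reveal nothing. The scheduler always uses the same direction.

Let $E\subseteq\mathcal Q^m$ be the set of states whose first user is flagged, and let $v=\lfloor V/2\rfloor-1$. Cluster tuple $c$ has two classes:

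- The first is $E\cup P_c$, where $P_c$ consists of at most $v$ unflagged states. Its region is $\Delta\big(2+2\sum_jc_j/(mL)\big)$.
- The second is the complement, with region $\Delta(1)$.

Let $\hat\Pi$ consist of the sets $E\cup P$ with $|P|\le v$, their complements, and the two constants. A shattered set has at most one point in $E$ and at most $2v+1$ points outside it. The VC dimension is therefore at most $V$.

In both constructions below, all tuples have the same channel law, and both classes have probability at least $3/8$. The two regions of a tuple differ in volume by a constant. Changing one cluster changes the volume of the first region by at least order $1/L$. So for $m=2$ all the assumptions of [1] hold.

*1) The classifier term:* All users share one symbol, uniform on $[v]\times[M]$. In unflagged slots, the scheduler picks one of the $\binom{L+m-1}m$ nondecreasing cluster tuples uniformly and serves a fixed reserved tuple of that type. For each such $c$ and each $j\in[v]$, put into $P_c$ the unflagged state with one uniformly chosen symbol from $\{j\}\times[M]$. Reorderings of $c$ use the same set.

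Lemma 8 applies with $S=v\binom{L+m-1}m\asymp L^mV$. Taking $M=4\lceil\sqrt{T/S}\rceil$ gives $\mathbb ER(T)\gtrsim\sqrt{L^mVT}$.

*2) The user term:* Choose integers $2\le L'\le L-1$ and $1\le k\le n/(2m)$. The users have independent uniform symbols in $[L']$. Form $S=\lfloor n/(2mk)\rfloor$ disjoint groups of unreserved users. Each group consists of $m$ consecutive rows of $k$ users. In each row, one uniformly chosen user receives a uniformly chosen cluster in $[L']$.

Let $P_c$ contain the unflagged state whose symbol vector equals $c$, if there is one. In unflagged slots, the scheduler picks a group uniformly and then one user uniformly from each of its rows.

A site is a scheduled tuple together with its symbols. Each group has $M=(kL')^m$ sites. Exactly one of them is high, and it is uniformly distributed. Lemma 8 gives

$$\mathbb ER(T)\gtrsim\min\Big\{\frac nk(kL')^m,\ \frac T{(kL')^m}\Big\}.\tag{10}$$

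If $T\le nL^{2m}$, take $k=1$ and $L'=\min\{L-1,\lceil(T/n)^{1/(2m)}\rceil+1\}$. Both terms in (10) then have order $\sqrt{nT}$.

If $T>nL^{2m}$, take $L'=L-1$ and $k=\lceil(T/(nL^{2m}))^{1/(2m-1)}\rceil$. If $k\le n/(2m)$, both terms in (10) have order $(nL)^\alpha T^{1-\alpha}$. If $k>n/(2m)$, then $T\gtrsim(nL)^{2m}$. In that case $(nL)^\alpha T^{1-\alpha}\lesssim\sqrt T$, which the first construction already covers.

Taking the harder of the two constructions proves (a).

### C. Reactive schedulers

Keep the reserved users and $\hat\Pi$, and set the flag to zero. All users share a symbol that is uniform on $[M]$. Draw a hidden symbol $y^*$ uniformly. Form $S=\lfloor n/(2m)\rfloor$ disjoint unreserved tuples. Independently, each lies entirely in cluster $1$ with probability $1/10$, and entirely in cluster $0$ otherwise.

The cluster tuples $(0,\dots,0)$ and $(1,\dots,1)$ have two classes:

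- At $y^*$ there is no noise. The region is $\Delta(1)$ for cluster $0$ and $\Delta(2)$ for cluster $1$.
- At every other state the region is $\Delta(1)$. The noise is $1/10$ on $\Delta(2)\setminus\Delta(1)$ and zero elsewhere.

All other cluster tuples have region $\Delta(1)$ and no noise.

On symbol $y$, the scheduler serves the first of the $S$ tuples that has not yet received a bold transmission on $y$. If none remains, we call $y$ *exhausted*, and the scheduler serves the reserved tuple of cluster $2$.

This process can be generated from i.i.d. Bernoulli$(1/10)$ bits $\beta_{j,y}$ that are independent of $y^*$. Put tuple $j$ in cluster $\beta_{j,y^*}$. Answer a transmission in $\Delta(2)\setminus\Delta(1)$ at $(j,y)$ with $\beta_{j,y}$. All other answers are deterministic. Each bit is read at most once, so the law of the process is correct.

The policy's observations do not depend on $y^*$, and the bit of the current context is unread. Hence a context whose symbol is not exhausted is high with conditional probability exactly $1/(10M)$. A bold transmission there has expected cost at least $\frac9{10}\cdot\frac45>\frac12$. Every transmission there has expected cost at least $1/(10M)$.

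Let $P$ be the expected number of bold transmissions at such contexts. If $P\ge SM/2$, the regret is at least $SM/4$. Otherwise at most $M/2$ symbols are exhausted on average, and the regret is at least $T/(20M)$. Taking $M=4\lceil\sqrt{T/S}\rceil$ proves (b). □
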